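\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[letterpaper,margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}{Lemma}
\renewcommand{\thelemma}{S\arabic{lemma}}
\renewenvironment{abstract}{\quotation}{\endquotation}
\title{\bfseries When Alice does need to know: Zero-error limits of logical semantic communication for general queries}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}\bfseries\boldmath
Lastras et al.\ determined how many bits a sender who knows a logic statement $S$ must exchange with a receiver who knows a weaker statement $R$, so that he can prove a query $Q$ that follows from $S$. When the sender does not know $R$, their theorem requires $Q=S$, and its known extension requires that $Q$ entail $R$. We remove both restrictions and still allow no error. A two-stage protocol attains an explicit rate $\Gamma$ for every distribution of the statements. For i.i.d.\ distributions, we prove that $\Gamma$ is optimal at all parameter values among protocols whose feedback rate vanishes. With unlimited feedback, we determine the i.i.d.\ limit whenever the expected fractions of truth assignments satisfying the three statements obey $p_q+p_r\le 1$ or $p_q+p_r\ge 1+2p_s$, and we give explicit bounds in between. In the first of these regions a weaker query saves nothing: it costs as much as conveying all of $S$.
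\end{abstract}

\noindent
A witness who is asked one question need not recount everything she saw. She can also leave out whatever her listener already knows. Can she make both savings at once when she cannot tell what he knows?

Lastras, Trager, Lenchner, Szpankowski, Wu, Squillante and Gray \cite{short,long} built a model in which this question has a precise meaning, starting from the logical semantics of Carnap and Bar-Hillel \cite{carnap}; see also the later account \cite{later}. Their main theorem \cite[Theorem 1]{short} shows that a sender who knows the receiver's statement obtains both savings. It also shows that she can do without this knowledge if her goal is to convey all she knows, a phenomenon they call No Need to Know.

{\bf The missing case.} This leaves an uninformed sender with a targeted query. Theorem 8 of \cite{long} treats that case under the guarantee that the query entails the receiver's statement. Its authors consider the guarantee too strong \cite[Section 2.3.3]{long}, and indeed a sender who has not seen the receiver's statement cannot arrange for it. More recent work on deductive compression, such as \cite{xu,saz}, concerns other source models and goals. To our knowledge, the limit without the guarantee has remained open.

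{\bf The role of certainty.} If a small error is tolerated, problems of this kind fall under the theories of Slepian and Wolf \cite{sw} and Wyner and Ziv \cite{wz}, and their interactive extensions \cite{mi,br}. In the model of \cite{short}, however, the receiver may never adopt a statement that does not follow from the sender's. The problem thus belongs to zero-error average-case interactive communication \cite{orlitsky}, for which we know of no comparable general formula; see \cite{bm} for some of the obstacles.

{\bf Our contribution.} We extend the theorem of \cite{short} to an uninformed sender with an arbitrary query. Our upper bound holds for every distribution and has the same order of remainder as theirs. For i.i.d.\ distributions it is tight at all parameter values if the receiver's replies have vanishing rate, as they do in the protocol of \cite{short}. Outside an explicit window of parameters it is tight for all protocols. The lower bounds also apply to distributions that are not i.i.d., with a correction given by their divergence from an i.i.d.\ law.

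\subsection*{Mathematical setup}

There are $m$ propositional variables, and hence $n=2^m$ truth assignments, which we call worlds. The kernel of a statement is the set of worlds that satisfy it. Every set of worlds is a kernel, and entailment is inclusion of kernels. We therefore identify statements with their kernels. Logarithms are in base 2.

{\bf Initial meeting.} The sender, Alice, and the receiver, Bob, know the distribution of their future inputs and agree on a protocol.

{\bf Correlated world observations.} Alice then receives her knowledge $S$ and a query $Q$. Bob receives $R$, which Alice does not see. We call $(S,Q,R)$ \emph{admissible} if $S\subseteq Q$ and $S\subseteq R$. No relation between $Q$ and $R$ is assumed.

{\bf Communication.} A protocol is a binary tree, as in \cite{yao}. At each internal node a designated party sends a bit that depends on that party's input. The number of rounds is unlimited, and shared and private coins are allowed. The \emph{cost} is the expected total number of bits, divided by $n$. The \emph{feedback rate} $\beta$ is the expected number of Bob's bits, divided by $n$.

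{\bf Challenge and deduction.} From the transcript and $R$, Bob forms a statement $\hat S$. We require $S\subseteq\hat S\subseteq Q$, so that $\hat S$ follows from Alice's knowledge and proves the query. Every protocol must achieve this with probability one on every admissible triple.

{\bf Probabilistic model.} An admissible triple divides the worlds into five cells. Their expected sizes, divided by $n$, form the \emph{profile} $\mu=(a,b,c,d,e)$:
\[
\begin{array}{c|ccccc}
\text{cell} & S & R\setminus Q & (Q\cap R)\setminus S & Q\setminus R & \text{outside } Q\cup R\\ \hline
\text{mass} & a & b & c & d & e
\end{array}
\]
The normalized expected kernel sizes are $p_s=a$, $p_q=a+c+d$ and $p_r=a+b+c$. We abbreviate $q=c+d$ and $z=b+e$.

The distribution is \emph{i.i.d.} if the worlds choose their cells independently according to $\mu$. For an i.i.d.\ law with five positive masses, our correctness requirement is simply success with probability one. For a general law, let $T$ list the cells of the $n$ worlds. The \emph{deficiency} is
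\[
\delta=\tfrac1n D(P_T\,\|\,\mu^{\otimes n})=H(\mu)-\tfrac1nH(T),
\]
which is zero exactly in the i.i.d.\ case.

\subsection*{Overview of results}

We use the logical semantic entropy of \cite{short}, written for any number of nonnegative arguments:
\[
\Lambda(x_1,\dots,x_k)=\sum_{j:\,x_j>0} x_j\log\frac{x_1+\dots+x_k}{x_j}.
\]
Put $\bar t=1-t$ and $h(t)=\Lambda(t,\bar t)$. In this notation, Theorem 1 of \cite{short} says the following. If Alice knows $R$, and so can replace $Q$ by $Q\cap R$, then cost $\Lambda(a,b)+O(m/2^m)$ is achievable for every law, and $\Lambda(a,b)$ is a lower bound for i.i.d.\ laws. If $Q=S$, the same holds when she does not know $R$.

For general queries the role of $\Lambda$ passes to
\begin{equation}\label{eq:gamma}
\begin{aligned}
\Gamma(\mu)&=\min_{0\le\sigma,\theta\le1}C_\mu(\sigma,\theta),\\
C_\mu(\sigma,\theta)&=\Lambda(\sigma a+\theta q,\ \bar\sigma a+\bar\theta q+z)-a\,h(\sigma)-q\,h(\theta)+\Lambda(\bar\sigma a,\ b+\bar\theta c).
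\end{aligned}
\end{equation}
This makes sense for every nonnegative vector and is homogeneous of degree one. In particular it applies to $\mu^\circ=(a,b,c,0,e)$.

\begin{theorem}\label{thm:main}
Suppose that Alice does not know $R$. Consider any distribution on admissible triples, with profile $\mu$ and deficiency $\delta$.
\begin{enumerate}
\item[(i)] Some deterministic protocol, in which Bob sends $m+2$ bits, has cost at most $\Gamma(\mu)+O(m/2^m)$. The implied constant is absolute.
\item[(ii)] Every protocol with feedback rate $\beta$ has cost at least $\Gamma(\mu)-\varepsilon_\mu(\beta+\delta)$. The function $\varepsilon_\mu$ depends only on $\mu$, and $\varepsilon_\mu(t)\to0$ as $t\to0$.
\item[(iii)] Every protocol, whatever its feedback rate, has cost at least $\Gamma(\mu^\circ)-\delta$. We have $\Gamma(\mu^\circ)=\Gamma(\mu)$ when $d=0$, and also in each of the following cases:
\begin{align*}
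\text{\rm(A)}\quad e(b+c)&\ge c(a+b+c), &&\text{where }\ \Gamma(\mu)=\Lambda(p_s,\,p_r-p_s);\\
\text{\rm(B)}\quad c(b+e)&\ge e(a+b+e), &&\text{where }\ \Gamma(\mu)=\Lambda(p_s,\,1-p_q).
\end{align*}
\end{enumerate}
\end{theorem}

If $Q=S$, then $c=d=0$ and (A) holds, so we recover the result of \cite{short} for an uninformed Alice. We refer to the profiles satisfying neither (A) nor (B) as the \emph{window}. There the bound in (iii) also has a closed form:
\begin{equation}\label{eq:closed}
\Gamma(\mu^\circ)=\Lambda(a,b,c,e)-\Lambda(a+b+k,\ c+e-k)-\Lambda(b,k),
\end{equation}
where $k$ is the largest root of $2k^2+(a+2b-c-e)k-b(c+e)=0$.

Often the three kernel sizes alone determine the limit, whatever the overlap of $Q$ and $R$.

\begin{corollary}\label{cor}
Fix $\mu$ and let the law be i.i.d. Let $K_m$ be the infimum of the cost over all protocols for an uninformed Alice, with unlimited feedback, and put $g=\min\{p_r-p_s,\ 1-p_q\}$.
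\begin{enumerate}
\item[(i)] If $p_q+p_r\le1$ or $p_q+p_r\ge1+2p_s$, then $\Lambda(p_s,g)\le K_m\le\Lambda(p_s,g)+O(m/2^m)$.
\item[(ii)] In all cases, $\Lambda(p_s,\max\{g-p_s,0\})\le K_m\le\Lambda(p_s,g)+O(m/2^m)$.
\item[(iii)] $K_m$ tends to $\Lambda(a,b)$, the limit for an informed Alice, if and only if $ace=0$.
\item[(iv)] If $ace>0$, then $K_m$ tends to $\Lambda(p_s,1-p_q)$ if and only if {\rm(B)} holds.
\end{enumerate}
\end{corollary}

All proofs are in the supplementary text below.

{\bf Solution architecture.} Alice first names a set $U\subseteq Q$ from a random codebook. It contains a fraction $\sigma$ of $S$ and a fraction $\theta$ of $Q\setminus S$, and its price is the first three terms of $C_\mu$. Bob replies with the size of $R\setminus U$. Alice then sends a hash of $S\setminus U$, which accounts for the last term. The first stage is random coding as in \cite{shannon}, and the second is the hashing step of \cite{short}; see also \cite{orlitsky}. Used alone, the two stages give
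\begin{equation}\label{eq:naive}
\Gamma(\mu)\le\min\{\Lambda(a,b+c),\ \Lambda(a,b+e)\}=\Lambda(p_s,g).
\end{equation}
To see this, take $(\sigma,\theta)=(0,0)$ or, for $a>0$, $(\sigma,\theta)=(1,a/(a+z))$. The combination can beat both. For $\mu=(\frac13,0,\frac13,0,\frac13)$, either stage alone costs $2/3$, whereas $\Gamma(\mu)=C_\mu(\frac12,\frac12)=\log3-1\approx0.585$.

{\bf Why nothing better is possible.} Given the transcript and $S$, certain worlds outside $S$ are forced to lie in $Q$. We show that once these worlds are deleted from $R$, the remaining set and the transcript determine $S$ exactly. Thus a transcript that forces few worlds nearly conveys $S$, and one that forces many reveals much about $Q$. The argument is in the spirit of Bollob\'as's set-pair inequality \cite{bollobas}. Altering the receiver's observation in order to prove a converse is an idea also used in mismatched decoding \cite{kg}.

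{\bf A need to know.} Take $p_s=0.075$, $p_q=0.425$ and $p_r=0.5$, one of the experimental settings of \cite{short}. Let the law be i.i.d., with an arbitrarily small mass $d>0$ of worlds that satisfy $Q$ but not $R$. An informed Alice pays about $0.15$ bits per world. By Corollary~\ref{cor}, an uninformed Alice pays $\Lambda(0.075,0.425)\approx0.305$, however many rounds she uses. Within region (A), the ratio of the two limits grows without bound as $b\to0$ with $a,c>0$ fixed.

{\bf The price of certainty.} Our lower bounds do not follow from the Wyner--Ziv converse. Suppose that Bob may misplace a vanishing fraction of the worlds of an i.i.d.\ source with $a,c>0$. Use the test channel that accepts a world always in $S$, with probability $\theta$ in $Q\setminus S$, and never outside $Q$. By \cite{wz}, the rate
\[
\Lambda(a+\theta c,\,b+\bar\theta c)+\Lambda(\theta d,\,e+\bar\theta d)-q\,h(\theta)=\Lambda(a,b+c)-c\,\theta\log\tfrac1\theta+O(\theta)
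\]
is then achievable. For small $\theta$ it is strictly below the zero-error limit in region (A).

{\bf When Bob should speak.} Inside the window, the dependence on feedback in Theorem~\ref{thm:main}(ii) cannot be removed in general.

\begin{proposition}\label{prop}
Fix $b=0$, $d>0$ and $0<c<e$. For all sufficiently large $a$, the profile $\mu$ proportional to $(a,b,c,d,e)$ admits protocols whose cost is asymptotically smaller than $\Gamma(\mu)$.
\end{proposition}

\subsection*{Implications and next steps}

For i.i.d.\ laws outside the window, an uninformed sender who may make no error gets only the better of the two savings. She can exploit the receiver's knowledge or the weakness of the query, and no amount of conversation combines them. Inside the window a partial combination can pay, and $\Gamma$ measures exactly how much it pays when the feedback rate vanishes.

We have not determined the i.i.d.\ limit in one situation: feedback has positive rate, $d>0$, and the profile lies in the window, which is contained in the strip $1<p_q+p_r<1+2p_s$. There the optimal cost is asymptotically between $\Gamma(\mu^\circ)$ and $\Gamma(\mu)$, and Corollary~\ref{cor}(ii) locates it to within $O(p_s^2/g)$ when $g\ge2p_s>0$. Our protocol also relies on exhaustive search, so efficient codes for it remain to be designed.

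\subsection*{Supplementary text: proofs}
\setcounter{equation}{0}
\renewcommand{\theequation}{S\arabic{equation}}

{\bf Standard facts.} The function $\Lambda$ is symmetric, continuous, concave, homogeneous of degree one and nondecreasing in each argument. It satisfies the grouping rule
\[
\Lambda(x_1,\dots,x_j,y_1,\dots,y_k)=\Lambda(x_1+\dots+x_j,y_1,\dots,y_k)+\Lambda(x_1,\dots,x_j).
\]
It is superadditive: $\Lambda(v)+\Lambda(w)\le\Lambda(v+w)$, with equality exactly when $v$ is a scalar multiple of $v+w$. Also $\partial_x\Lambda(x,y)=\log((x+y)/x)$.

Suppose that each world $i$ has a random label $L_i$ and a class $W_i$, and that a random variable $V$ determines all the classes. If $J$ is an independent uniform world, then
\begin{equation}\label{eq:count}
H(L_1,\dots,L_n\mid V)\le\sum_iH(L_i\mid W_i)\le nH(L_J\mid W_J).
\end{equation}
Here $H(L_J\mid W_J)$ is the sum, over the classes, of $\Lambda$ applied to the masses of the labels in that class.

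\medskip
{\bf Proof of Theorem~\ref{thm:main}(i).} Fix $(\sigma,\theta)$ attaining the minimum in \eqref{eq:gamma}. We first use shared coins. For each $j\le n$ they provide an infinite sequence of independent uniform $j$-element sets of worlds. For each output length they provide an independent, uniformly random hash function on sets of worlds. Put $s=|S|$, $t=|Q\setminus S|$, $s_1=\lfloor\sigma s\rfloor$ and $t_1=\lfloor\theta t\rfloor$.
\begin{enumerate}
\item Alice sends $s$ and $t$. In the sequence for $j=s_1+t_1$ she finds the first set $U$ with $U\subseteq Q$ and $|U\cap S|=s_1$. She sends its index $I$ with Elias's prefix code \cite{elias}, which takes at most $\log I+2\log(1+\log I)+1$ bits.
\item Bob sends $r=|R\setminus U|$, using $m+1$ bits.
\item Alice sends a hash of $S\setminus U$ of length $\lceil\log\binom r{s-s_1}\rceil+m$.
\item Bob lists the $(s-s_1)$-element subsets of $R\setminus U$ with that hash, and reports in one bit whether there is exactly one. If so, he outputs its union with $U$. Otherwise Alice sends $S$ in $n$ bits and he outputs $S$.
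\end{enumerate}
The list always contains $S\setminus U$. The output is therefore $S\cup U$ or $S$, and both are correct. By the union bound, the list has a second member with probability at most $2^{-m}$. So the fallback adds at most one expected bit.

Fix an admissible triple, and let $\nu=(\nu_a,\dots,\nu_e)$ be its cell sizes divided by $n$. The index $I$ is geometric with mean
\[
M=\binom n{s_1+t_1}\Big/\left[\binom s{s_1}\binom t{t_1}\right]\le2^n .
\]
By Jensen's inequality, step 1 takes at most $\log M+O(m)$ expected bits. For $i+j\le n$ we have $\Lambda(i,j)-\log(n+1)\le\log\binom{i+j}i\le\Lambda(i,j)$. Changing the arguments by $O(1)$ changes $\Lambda(i,j)$ by $O(m)$. Hence $\log M$ is at most $n$ times the first three terms of $C_\nu(\sigma,\theta)$, plus $O(m)$.

The set $U\setminus S$ is a uniform $t_1$-element subset of $Q\setminus S$. Thus $r-(s-s_1)$ has mean at most $n(\nu_b+\bar\theta\nu_c)+1$. By concavity, step 3 takes at most $n\Lambda(\bar\sigma\nu_a,\nu_b+\bar\theta\nu_c)+O(m)$ expected bits.

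The expected total for this triple is therefore at most $nC_\nu(\sigma,\theta)+O(m)$. Each term of $C_\nu$ is concave or linear in $\nu$, so the average over triples is at most $n\Gamma(\mu)+O(m)$. Almost every value of the coins makes the protocol terminate on all of the finitely many admissible triples. Fix such a value whose cost is at most the average. \qed

\medskip
{\bf What a transcript determines.} Consider a leaf of a deterministic protocol. Let $\mathcal A$ be the set of inputs $(S,Q)$ consistent with Alice's bits on the path to that leaf. Let $\mathcal B$ be the set of inputs $R$ consistent with Bob's bits. An admissible triple reaches the leaf exactly when it lies in $\mathcal A\times\mathcal B$. Say that $S$ \emph{occurs} if $(S,Q)\in\mathcal A$ for some $Q$. For such $S$, define the set of forced worlds
\[
F(S)=\Big(\bigcap_{Q:\,(S,Q)\in\mathcal A}Q\Big)\setminus S .
\]

\begin{lemma}\label{lem:recover}
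Suppose that $S$ occurs, $R\in\mathcal B$ and $S\subseteq R'\subseteq R\setminus F(S)$. Then $S$ is the union of all occurring sets contained in $R'$. In particular, the leaf and $R'$ determine $S$.
\end{lemma}

\begin{proof}
Let $\hat S$ be Bob's output at this leaf on input $R$. For every $Q$ with $(S,Q)\in\mathcal A$, the triple $(S,Q,R)$ is admissible and reaches the leaf, so $\hat S\subseteq Q$. Hence $\hat S\subseteq S\cup F(S)$.

Now let $(S',Q')\in\mathcal A$ with $S'\subseteq R'$. The triple $(S',Q',R)$ is also admissible and reaches the leaf, so $S'\subseteq\hat S\subseteq S\cup F(S)$. Since $R'$ misses $F(S)$, we get $S'\subseteq S$. Finally, $S$ is itself one of the sets in the union.
\end{proof}

{\bf From recovery to entropy.} For $0\le x\le c$ and $0\le y\le d$, define
\begin{align*}
\Phi_\mu(x,y)&=\Lambda(a,b,c,d,e)-\Lambda(a+b+c-x,\ d+e+x)\\
&\qquad-\Lambda(x,y)-\Lambda(b,c-x)-\Lambda(d-y,e),\\
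\Delta_\mu(x,y)&=\Lambda(c,d)-\Lambda(x,y)-\Lambda(c-x,d-y).
\end{align*}
Both functions are continuous and convex in $(x,y)$.

\begin{lemma}\label{lem:entropy}
Let a protocol have cost $K$ and feedback rate $\beta$ under a law with profile $\mu$ and deficiency $\delta$. Let $0\le\gamma\le c$ and $\tilde\mu=(a,b,\gamma,q-\gamma,e)$. There are $x\in[0,\gamma]$ and $y\in[0,q-\gamma]$ with
\[
K+\delta\ge\Phi_{\tilde\mu}(x,y).
\]
When $\gamma=c$, the same pair also satisfies $\beta+\delta\ge\Delta_\mu(x,y)$.
\end{lemma}

\begin{proof}
Almost every fixing of the coins gives a deterministic protocol that is correct on all admissible triples. By convexity we may average the resulting pairs $(x,y)$. So assume that the protocol is deterministic, and let $\Pi$ be its transcript on $(S,Q,R)$.

For the analysis only, form $\tilde R$ from $R$ by deleting each world of $(Q\cap R)\setminus S$ independently with probability $1-\gamma/c$. If $\gamma=c$, take $\tilde R=R$. Let $\tilde T$ be the list of cells of $(S,Q,\tilde R)$, which has profile $\tilde\mu$. The deletion maps $\mu^{\otimes n}$ to $\tilde\mu^{\otimes n}$, so by data processing $\tilde T$ has deficiency at most $\delta$. Transcripts are prefix-free, and therefore
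\begin{equation}\label{eq:start}
nK\ge H(\Pi)\ge H(\tilde T)-H(\tilde T\mid\Pi)\ge n\Lambda(\tilde\mu)-n\delta-H(\tilde T\mid\Pi).
\end{equation}

Let $F=F(S)$ at the leaf $\Pi$, and put
\[
R'=\tilde R\setminus F,\qquad x=\tfrac1n\mathbb E|F\cap\tilde R|,\qquad y=\tfrac1n\mathbb E|F\setminus\tilde R|.
\]
Since $F\subseteq Q\setminus S$, the numbers $x$ and $y$ lie in the stated ranges. By \eqref{eq:count} with a single class,
\[
H(R')\le n\Lambda(a+b+\gamma-x,\ q-\gamma+e+x).
\]
By Lemma~\ref{lem:recover}, the pair $(\Pi,R')$ determines $S$, and hence $F$. It thus determines the partition of the worlds into the four classes $S$, $F$, $R'\setminus S$ and the rest. The first class is a single cell of $\tilde T$. Each of the others meets at most two cells, with masses $(x,y)$, $(b,\gamma-x)$ and $(q-\gamma-y,e)$ respectively. By \eqref{eq:count},
\[
H(\tilde T\mid\Pi,R')\le n\big[\Lambda(x,y)+\Lambda(b,\gamma-x)+\Lambda(q-\gamma-y,e)\big].
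\]
Inserting $H(\tilde T\mid\Pi)\le H(R')+H(\tilde T\mid\Pi,R')$ into \eqref{eq:start} proves the first claim.

Now let $\gamma=c$. Given $(S,Q)$, Bob's bits form a prefix-free description of $\Pi$. Hence
\[
n\beta\ge H(\Pi\mid S,Q)\ge H(T\mid S,Q)-H(T\mid S,Q,\Pi).
\]
Since $H(S,Q)\le n\Lambda(a,q,z)$, the grouping rule gives
\[
H(T\mid S,Q)\ge n\big[\Lambda(c,d)+\Lambda(b,e)-\delta\big].
\]
Apply \eqref{eq:count} to the classes $S$, $F$, $Q\setminus(S\cup F)$ and the complement of $Q$. This gives
\[
H(T\mid S,Q,\Pi)\le n\big[\Lambda(x,y)+\Lambda(c-x,d-y)+\Lambda(b,e)\big].
\]
Subtracting proves the second claim.
\end{proof}

We can eliminate $y$ and $d$. Superadditivity gives $\Lambda(y,x)+\Lambda(d-y,e)\le\Lambda(d,e+x)$. By grouping, for every profile,
\begin{align}
\Phi_\mu(x,y)&\ge\Lambda(a,b,c,d,e)-\Lambda(a+b+c-x,\ d,\ e+x)-\Lambda(b,c-x)\notag\\
&=\Lambda(a,b,c,e)-\Lambda(a+b+c-x,\ e+x)-\Lambda(b,c-x)=\Phi_{\mu^\circ}(x,0).\label{eq:dropd}
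\end{align}
Applying this to $\tilde\mu$, we find that every protocol satisfies
\begin{equation}\label{eq:G}
K+\delta\ \ge\ G(\gamma):=\min_{0\le x\le\gamma}\Phi_{(a,b,\gamma,0,e)}(x,0)\qquad\text{for all }\gamma\in[0,c].
\end{equation}
Note that $G(0)=\Lambda(a,b,e)-\Lambda(a+b,e)=\Lambda(a,b)$.

\medskip
{\bf Matching the two bounds.}

\begin{lemma}\label{lem:match}
Let $\mu$ be a nonnegative vector with $a,c,e>0$, and put $\varphi(\theta)=\Phi_\mu(\theta c,\theta d)$ for $\theta\in[0,1]$.
\begin{enumerate}
\item[(1)] If $cz\le e(a+z)$, then $\min\varphi=\Gamma(\mu)$.
\item[(2)] If $cz=e(a+z)$, then $\min\varphi=\Lambda(a,z)$. If $cz<e(a+z)$, then $\min\varphi<\Lambda(a,z)$.
\item[(3)] If $d=0$ and {\rm(A)} holds, then $\min\varphi=\Lambda(a,b+c)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Put $u=b+\bar\theta c$ and $f=e+\bar\theta d$, so that $u+f=\bar\theta q+z$. Let
\[
E(\theta)=\Lambda(a,q,z)-\Lambda(\bar\theta q,z)+\Lambda(u,f).
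\]
We claim that
\begin{align}
\varphi(\theta)&=E(\theta)-\Lambda(a+u,\ \theta q+f),\label{eq:phi}\\
C_\mu(\sigma,\theta)&=E(\theta)-\Lambda(\sigma a,\theta q)-\Lambda(\bar\sigma a+u,\ f).\label{eq:C}
\end{align}
For \eqref{eq:phi}, use $\Lambda(\mu)=\Lambda(a,q,z)+\Lambda(c,d)+\Lambda(b,e)$ together with the two groupings of $\Lambda(b,\bar\theta c,\bar\theta d,e)$,
\[
\Lambda(\bar\theta q,z)+\bar\theta\Lambda(c,d)+\Lambda(b,e)=\Lambda(u,f)+\Lambda(b,\bar\theta c)+\Lambda(\bar\theta d,e).
\]
For \eqref{eq:C}, group $\Lambda(\sigma a,\bar\sigma a,\theta q,\bar\theta q,z)$ in two ways. This shows that the first three terms of $C_\mu$ sum to
\[
\Lambda(a,q,z)-\Lambda(\sigma a,\theta q)-\Lambda(\bar\sigma a,u+f)-\Lambda(\bar\theta q,z).
\]
Then use $\Lambda(\bar\sigma a,u+f)+\Lambda(u,f)=\Lambda(\bar\sigma a+u,f)+\Lambda(\bar\sigma a,u)$.

By superadditivity, $C_\mu(\sigma,\theta)\ge\varphi(\theta)$ for all $\sigma$. Equality holds at
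\[
\sigma=\frac{\theta q\,(a+u)}{a\,(\theta q+f)},
\]
provided that this number is at most one, that is, provided that
\begin{equation}\label{eq:feasible}
\theta q\,u\le af .
\end{equation}

The function $\varphi$ is convex, and $\varphi(0)=\Lambda(a,b+c)$. For $\theta<1$, differentiating \eqref{eq:phi} gives
\begin{equation}\label{eq:derivative}
\varphi'(\theta)=c\log\frac{u\,(\theta q+f)}{f\,(a+u)}+q\log\frac f{\bar\theta q}.
\end{equation}
The first term is positive exactly when \eqref{eq:feasible} fails. The second is nonnegative exactly when $\bar\theta c\le e$, that is, when $\theta\ge\theta_0:=\max\{0,1-e/c\}$. If $c\ge e$, then at $\theta_0$ we have $u=z$ and $f=\bar\theta_0q$, so
\begin{equation}\label{eq:theta0}
\varphi(\theta_0)=\Lambda(a,z),\qquad\varphi'(\theta_0)=c\log\frac{cz}{e(a+z)}.
\end{equation}

(1) Either $\theta_0=0$ or, by \eqref{eq:theta0}, $\varphi'(\theta_0)\le0$. So $\varphi$ has a minimizer $\theta\ge\theta_0$. Suppose that \eqref{eq:feasible} fails there. Then $\theta>0$ and $u>0$, and by \eqref{eq:derivative} the left derivative at $\theta$ is positive (it is $+\infty$ if $\theta=1$). This contradicts minimality. Hence \eqref{eq:feasible} holds, and $\min C_\mu=\min\varphi$.

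(2) If $cz=e(a+z)$, then $c>e$ and $\theta_0$ is a minimizer by \eqref{eq:theta0}. If $cz<e(a+z)$ and $c\ge e$, then $\varphi'(\theta_0)<0$, so $\min\varphi<\varphi(\theta_0)$. If $c<e$, then $\varphi(0)=\Lambda(a,b+c)<\Lambda(a,z)$.

(3) For $d=0$, formula \eqref{eq:derivative} gives $\varphi'(0)=c\log\frac{e(b+c)}{c(a+b+c)}$. This is nonnegative under (A), so $0$ is a minimizer.
\end{proof}

{\bf Proof of Theorem~\ref{thm:main}(ii) and (iii).} We first treat three cases in which \eqref{eq:G} gives $K+\delta\ge v$ for an explicit value $v$.
\begin{itemize}
\item If $ace=0$, take $\gamma=0$. Then $v=\Lambda(a,b)$.
\item If $ace>0$ and (A) holds, take $\gamma=c$. By Lemma~\ref{lem:match}(3) applied to $\mu^\circ$, we get $v=\Lambda(a,b+c)$.
\item If $ace>0$ and (B) holds, take $\gamma=e(a+z)/z\le c$. By Lemma~\ref{lem:match}(2) applied to $(a,b,\gamma,0,e)$, we get $v=\Lambda(a,b+e)$.
\end{itemize}
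In each case $\Gamma(\mu)\le v$ by \eqref{eq:naive}. Applying the lower bound to the protocol of part (i) under the i.i.d.\ law, and letting $m\to\infty$, gives $\Gamma(\mu)\ge v$. So $\Gamma(\mu)=v$. The three conditions and their values are homogeneous and do not involve $d$, so $\Gamma(\mu^\circ)=v$ as well. If $ace=0$ and (A) holds, then $ac=0$ and $v=\Lambda(a,b+c)$. Likewise, $ace=0$ and (B) give $ae=0$ and $v=\Lambda(a,b+e)$. This proves (iii), and (ii) with $\varepsilon_\mu(t)=t$, in all three cases.

It remains to treat the window, where $ace>0$ and $cz<e(a+z)$. Lemma~\ref{lem:match}(1) applied to $\mu^\circ$ gives $G(c)=\Gamma(\mu^\circ)$, which proves (iii). For (ii), put
\[
\varepsilon_\mu(t)=t+\Gamma(\mu)-\min\{\Phi_\mu(x,y):\Delta_\mu(x,y)\le t\}.
\]
Lemma~\ref{lem:entropy} with $\gamma=c$ gives $K\ge\Gamma(\mu)-\varepsilon_\mu(\beta+\delta)$. By superadditivity, $\Delta_\mu$ is nonnegative and vanishes exactly at the points $(\theta c,\theta d)$. By compactness and continuity, the minimum above tends to $\min\varphi$ as $t\to0$. This equals $\Gamma(\mu)$ by Lemma~\ref{lem:match}(1), so $\varepsilon_\mu(t)\to0$. \qed

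\medskip
{\bf Proof of formula \eqref{eq:closed}.} If $ace=0$, then (A) or (B) holds. So in the window $ace>0$ and $\Gamma(\mu^\circ)=G(c)$. Substitute $k=c-x$ in \eqref{eq:dropd}. For $0<k\le c$, the derivative in $k$ has the sign of
\[
P(k)=k(a+b+k)-(b+k)(c+e-k)=2k^2+(a+2b-c-e)k-b(c+e).
\]
We have $P(0)\le0$, and $P(c)>0$ because (A) fails. So the minimum over $[0,c]$ is attained at the largest root of $P$. \qed

\medskip
{\bf Proof of Corollary~\ref{cor}.} The upper bounds follow from Theorem~\ref{thm:main}(i) and \eqref{eq:naive}. The case $a=0$ is then trivial, so let $a>0$.

(i) We have $c-e=p_q+p_r-p_s-1$. If $p_q+p_r\le1$, then $a+c\le e$. Hence $c(a+b+c)\le(a+c)(b+c)\le e(b+c)$, which is (A), and $g=b+c$. If $p_q+p_r\ge1+2p_s$, then $a+e\le c$, which gives (B) and $g=b+e$ in the same way.

(ii) Take $\gamma=\max\{\min\{c,e\}-a,\ 0\}$ in \eqref{eq:G}. If $\gamma>0$, then $a+\gamma\le e$, so $(a,b,\gamma,0,e)$ satisfies (A) and Lemma~\ref{lem:match}(3) applies. Whether or not $\gamma>0$, we get $G(\gamma)=\Lambda(a,b+\gamma)$, and $b+\gamma\ge g-a$.

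(iii) If $ace=0$, we showed above that $\Gamma(\mu)=\Gamma(\mu^\circ)=\Lambda(a,b)$. Let $ace>0$. If $b>0$, then $(a,b,\gamma,0,e)$ satisfies (A) for a small $\gamma>0$, so $K_m\ge\Lambda(a,b+\gamma)>\Lambda(a,b)$ for all $m$. If $b=0$, it suffices to show that $\Gamma(\mu^\circ)>0$. By superadditivity and $z>0$, the first three terms of $C_{\mu^\circ}$ have a positive sum unless $\sigma=\theta=0$. At that point the last term is $\Lambda(a,c)>0$.

(iv) If (B) holds, apply Theorem~\ref{thm:main}. If it fails, then $\Gamma(\mu)<\Lambda(a,z)$ by Lemma~\ref{lem:match}(1) and (2), and Theorem~\ref{thm:main}(i) gives $\limsup K_m<\Lambda(a,z)$. \qed

\medskip
{\bf Proof of Proposition~\ref{prop}.} By homogeneity we may compare rates without normalizing. The complement of $R$ lies inside the complement of $S$. So Bob can convey $R$ to Alice by the protocol of Theorem~\ref{thm:main}(i), with the roles reversed and $\sigma=\theta=0$, at rate $\Lambda(d+e,c)$. Alice, now informed, finishes at rate $\Lambda(a,b)=0$ by \cite[Theorem 1]{short}.

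Since $c<e$, Lemma~\ref{lem:match}(1) gives $\Gamma=\min\varphi$. By concavity,
\[
\Lambda(a+\bar\theta c,\ q+e-\bar\theta c)\le\Lambda(a,q+e)-\bar\theta c\log\frac a{q+e}.
\]
Inserting this into \eqref{eq:phi} and dropping $\Lambda(u,f)\ge0$, we obtain
\[
\varphi(\theta)\ge\Lambda(q,e)+\bar\theta c\log\frac a{q+e}-\Lambda(\bar\theta q,e).
\]
The last term is continuous in $\bar\theta$, does not depend on $a$, and vanishes at $\bar\theta=0$. So the minimum over $\theta$ of the right side tends to $\Lambda(c+d,e)$ as $a\to\infty$. Finally, $\Lambda(c+d,e)>\Lambda(c,d+e)$, because the two pairs have the same sum and $c<\min\{c+d,e\}$. \qed

\begin{thebibliography}{99}
\bibitem{short} L. A. Lastras, B. M. Trager, J. Lenchner, W. Szpankowski, C. W. Wu, M. S. Squillante, A. Gray, Breaking through the classical Shannon entropy limit: A new frontier through logical semantics, arXiv:2501.00612 (2025).
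\bibitem{long} L. A. Lastras et al., Towards a unification of logic and information theory, arXiv:2301.10414 (version of January 2025).
\bibitem{carnap} R. Carnap, Y. Bar-Hillel, An outline of a theory of semantic information, Technical Report 247, MIT Research Laboratory of Electronics (1952).
\bibitem{later} L. A. Lastras, J. Lenchner, B. M. Trager, W. Szpankowski, M. S. Squillante, C. W. Wu, R. Fagin, A. Gray, New fundamental limits incorporating logical reasoning into Shannon's information theory, manuscript (2026).
\bibitem{xu} J. Xu, Rate-distortion theory for deductive sources under closure fidelity, arXiv:2604.15698 (2026).
\bibitem{saz} A. F. Saz, F. Fekri, Goal-oriented semantic communication for logical decision making, arXiv:2604.19614 (2026).
\bibitem{sw} D. Slepian, J. K. Wolf, Noiseless coding of correlated information sources, \emph{IEEE Trans. Inf. Theory} \textbf{19}, 471--480 (1973).
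\bibitem{wz} A. D. Wyner, J. Ziv, The rate-distortion function for source coding with side information at the decoder, \emph{IEEE Trans. Inf. Theory} \textbf{22}, 1--10 (1976).
\bibitem{mi} N. Ma, P. Ishwar, The infinite-message limit of two-terminal interactive source coding, arXiv:0908.3512 (2009).
\bibitem{br} M. Braverman, A. Rao, Information equals amortized communication, arXiv:1106.3595 (2011).
\bibitem{orlitsky} A. Orlitsky, Average-case interactive communication, \emph{IEEE Trans. Inf. Theory} \textbf{38}, 1534--1547 (1992).
\bibitem{bm} M. Braverman, D. Minzer, New separations results for external information, arXiv:2103.04049 (2021).
\bibitem{yao} A. C. Yao, Some complexity questions related to distributive computing, \emph{Proc. 11th ACM STOC}, 209--213 (1979).
\bibitem{shannon} C. E. Shannon, Coding theorems for a discrete source with a fidelity criterion, \emph{IRE Nat. Conv. Rec.}, part 4, 142--163 (1959).
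\bibitem{bollobas} B. Bollob\'as, On generalized graphs, \emph{Acta Math. Acad. Sci. Hungar.} \textbf{16}, 447--452 (1965).
\bibitem{kg} E. Asadi Kangarshahi, A. Guill\'en i F\`abregas, A single-letter upper bound to the mismatch capacity, \emph{IEEE Trans. Inf. Theory} \textbf{67} (2021).
\bibitem{elias} P. Elias, Universal codeword sets and representations of the integers, \emph{IEEE Trans. Inf. Theory} \textbf{21}, 194--203 (1975).
\end{thebibliography}

\end{document}
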